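# On the Dimension Needed to Certify the Order of an Iterative Method for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** High-order methods for nonlinear systems are often derived or tested in low dimension and then used in Banach spaces. We determine, within an asymptotic factor of two, which dimension is conclusive. We consider methods without memory that are built from values of the operator and its first derivative by constant linear combinations, products and inverses. They are applied to smooth equations with a simple root. Let $\mathcal D(p)$ be the least $d$ such that order $p$ on all polynomial systems in $\mathbb R^d$ implies order $p$ in all Banach spaces. We prove that

$$(1-o(1))\frac{p}{\log_\alpha p}\le \mathcal D(p)\le(2+o(1))\frac{p}{\log_\alpha p},\qquad \alpha=3.5608\ldots$$

The line is conclusive exactly up to order four, and the plane exactly up to order six. The same argument shows that the corresponding dimension for Runge–Kutta methods is $\Theta(p/\log p)$, and that the least degree of a two-variable polynomial identity of $d\times d$ real matrices is $\Theta(d\log d)$.

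*Key words and phrases.* high-order methods; nonlinear systems; order conditions; rooted trees; polynomial identities.

## 1. INTRODUCTION

Let $B_0$ and $B$ be real Banach spaces, let $D\subset B_0$ be open, and let $G:D\to B$. We are concerned with iterations that approximate a solution $x^*$ of

$$G(x)=0. \tag{1}$$

Newton's method has order two, and higher orders can be reached without higher derivatives by adding substeps. An example is the scheme of Behl *et al.* [4], which extends a scalar method of Parhi and Gupta [12]. For $k\ge3$ it maps $x$ to $y^{(k)}$, where

$$
\begin{aligned}
y^{(1)}&=x-G'(x)^{-1}G(x),\\
y^{(2)}&=x-2T^{-1}G(x),\\
y^{(j)}&=y^{(j-1)}-MG(y^{(j-1)}),\qquad j=3,\dots,k,
\end{aligned}\tag{2}
$$

and

$$T=G'(x)+G'(y^{(1)}),\qquad L=3G'(y^{(1)})-G'(x),\qquad M=L^{-1}TG'(x)^{-1}.$$

Argyros *et al.* [2] carry this scheme from $\mathbb R^m$ to Banach spaces. (We take $L$ as it is used in their proofs.) They give convergence criteria and five numerical tests, and they quote the order $3(k-1)$ from [4].

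The order itself does not survive the change of dimension. It is $3(k-1)$ for scalar equations, but only $2k-1$ for the system

$$G(\xi,\eta)=(\xi+\xi\eta,\ \eta+\xi^2).$$

The five tests cannot reveal this, because in each of them the iterates lie on a line. Both facts are verified in Section 3. This raises a general question: *in which dimension must order $p$ be established for it to hold in every Banach space?*

The closest earlier work concerns differential equations. In Butcher's theory [6], the order conditions are shown to be necessary by a system with one coordinate for each vertex of a tree, so a dimension linear in $p$ suffices. The collapse of the conditions for scalar problems is studied in [5, 7]. For *multilinear* identities the threshold is indeed linear. This is the Amitsur–Levitzki theorem for matrices [1], and a theorem of Dzhumadil'daev for vector fields [10]. The error of an iterative method, however, is generated by a single vector, and these theorems do not determine the threshold in that case. The recent proofs of the Kung–Traub and Cordero–Torregrosa bounds [8, 9] address a different question, namely how the number of evaluations limits the order.

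For smooth problems with a simple root, and for the class of methods defined in Section 2.1, the contributions are as follows.

- No fixed dimension is conclusive. There are methods with one frozen Jacobian that have arbitrarily high order in $\mathbb R^d$, but order at most $(1+o(1))\,d\log_\alpha d$ in general.
- A sublinear dimension is conclusive. Order $p$ in dimension $(2+o(1))\,p/\log_\alpha p$ implies order $p$ in all Banach spaces.
- The exact thresholds are found in dimensions one and two.
- The corresponding growth rates are obtained for Runge–Kutta methods and for two-variable matrix identities.

The second item is the main result. We know of no earlier sublinear bound for order conditions, and of no earlier superlinear lower bound for the degree of two-variable matrix identities.

Section 2 reduces the question to identities among trees and proves the two bounds. Section 3 treats the low dimensions and the method (2). Section 4 contains the conclusions.

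## 2. CONVERGENCE ORDER ANALYSIS

**2.1. Reduction to trees.** Throughout, a *problem* is an equation (1) that satisfies the following condition.

- $(H_1)$ $G$ is of class $C^\infty$ near $x^*$, $G(x^*)=0$, and $G'(x^*)$ has a bounded inverse.

For $x$ near $x^*$, put

$$R(v)=G'(x)^{-1}G(x+v),\qquad J(v)=G'(x)^{-1}G'(x+v).$$

Vector and operator *expressions* are generated by finitely many applications of these rules:

- $0$ is a vector expression, and $I$ is an operator expression.
- A linear combination of expressions of one kind, with constant real coefficients, is an expression of that kind.
- If $v$ is a vector expression and $A,A'$ are operator expressions, then $R(v)$ and $Av$ are vector expressions, and $J(v)$ and $AA'$ are operator expressions.
- $A^{-1}$ is an operator expression if $A$ becomes a nonzero multiple of $I$ when every $J(\cdot)$ is replaced by $I$.

A *method* is an iteration function $\Phi$ that satisfies the following condition.

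- $(H_2)$ $\Phi(x)=x+v$ for a fixed vector expression $v$.

This includes (2) and the usual schemes of Newton, Traub and Jarratt type. It excludes rules that use norms, inner products, individual coordinates or memory.

A method has *order at least $p$* on a problem if $\|\Phi(x)-x^*\|=O(\|x-x^*\|^p)$. Let $\mathcal D(p)$ be the least $d\ge1$ with the following property: every method of order at least $p$ on all polynomial problems in $\mathbb R^d$ has order at least $p$ on all problems.

Let $\mathcal T_n$ be the set of unordered rooted trees with $n$ leaves in which every internal vertex has at least two children. Write $|t|$ for the number of leaves of $t$, $\bullet$ for the one-vertex tree, and $[t_1,\dots,t_k]$ for the tree whose root has the subtrees $t_1,\dots,t_k$. The numbers $c_n=|\mathcal T_n|$ are $1,1,2,5,12,33,\dots$. They arise in the enumeration of series-parallel networks [13], and

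$$\lim_{n\to\infty}c_n^{1/n}=\alpha=3.5608\ldots \tag{3}$$

*Data* on a vector space $V$ consist of a vector $e\in V$ and symmetric $k$-linear maps $C_k:V^k\to V$ for $k\ge2$. They define

$$F_\bullet=e,\qquad F_{[t_1,\dots,t_k]}=C_k(F_{t_1},\dots,F_{t_k}).$$

The data of a problem are $e=x-x^*$ and $C_k=G'(x^*)^{-1}G^{(k)}(x^*)/k!$. We abbreviate $C_2(u,v)$ to $uv$, and we write $L_uv=uv$. This product is commutative but in general not associative.

The next two lemmas are root-finding counterparts of standard facts about Butcher series [6].

**Lemma 1.** *For every method there are real numbers $\gamma_t$, independent of the problem, such that for every $p$*

$$\Phi(x)-x^*=\sum_{|t|<p}\gamma_tF_t+O(\|e\|^p).$$

*Proof.* Neither $R$ nor $J$ changes when $G$ is multiplied on the left by an invertible operator. We may therefore assume that $x^*=0$ and $G'(0)=I$. Taylor's formula gives the asymptotic expansions

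$$G(y)\sim y+\sum_k C_k(y,\dots,y),\qquad G'(y)u\sim u+\sum_k kC_k(y,\dots,y,u).$$

We claim that every vector expression has an expansion in the $F_t$ with universal coefficients. We also claim that every operator expression has such an expansion in the operator norm, consisting of $\lambda I$ and of trees with at least two leaves, one of which holds the argument. Here $\lambda I$ is the value obtained by replacing each $J$ by $I$.

Expansions of these two forms are preserved by linear combination, composition and substitution into the $C_k$. When $\lambda\ne0$ they are also preserved by inversion, through the Neumann series. In particular, $G'(x)^{-1}$ has such an expansion. Only finitely many terms contribute to each degree. Both claims follow by induction on the expression. $\square$

**Lemma 2.** *Let $P>n\ge2$, and let $(f_t)_{t\in\mathcal T_n}$ be real numbers. There is a method, using only $G'(x)^{-1}$ and values of $G$, such that on every problem*

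$$\Phi(x)-x^*=\sum_t f_tF_t^x+O(\|e\|^P).$$

*Here $F^x_t$ is formed from the data $R(0)$ and $C_k^x=G'(x)^{-1}G^{(k)}(x)/k!$. Moreover, $F_t^x=F_t+O(\|e\|^{n+1})$.*

*Proof.* By the Vandermonde determinant, there are $\lambda_0,\dots,\lambda_{P-1}$ with $\sum_j\lambda_jh(j)=h'(0)$ for all polynomials $h$ of degree less than $P$. If $2\le k<P$ and $v_1,\dots,v_k=O(\|e\|)$, then Taylor's formula for $R$ gives

$$\sum_{j_1,\dots,j_k}\lambda_{j_1}\cdots\lambda_{j_k}R(j_1v_1+\dots+j_kv_k)=k!\,C_k^x(v_1,\dots,v_k)+O(\|e\|^P).$$

Starting from $v_\bullet=R(0)$, we obtain by induction vector expressions $v_t=F_t^x+O(\|e\|^P)$.

The frozen Newton steps $u_0=0$, $u_{j+1}=u_j-R(u_j)$ satisfy $x+u_j-x^*=O(\|e\|^{j+1})$. Hence $\Phi(x)=x+u_{P-1}+\sum_t f_tv_t$ is the required method. The last assertion follows from $R(0)=e+O(\|e\|^2)$ and $C_k^x=C_k+O(\|e\|)$. $\square$

An *identity of degree $n$ in dimension $d$* is a nonzero real family $(f_t)_{t\in\mathcal T_n}$ such that $\sum_t f_tF_t=0$ for all data on $\mathbb R^d$. The sum is a polynomial in the data, so it then vanishes on every real or complex space of dimension at most $d$.

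Let $\nu(d)$ be the least degree of an identity in dimension $d$. It is finite by Proposition 2 below. The map $t\mapsto[\bullet,t]$ shows that identities exist in every degree $n\ge\nu(d)$.

**Proposition 1.** *We have $\mathcal D(p)=\min\{d:\nu(d)\ge p\}$. Moreover, for every $d$ and every $P>\nu(d)$, some method with a single Jacobian has order at least $P$ on all problems in $\mathbb R^d$, but order exactly $\nu(d)$ on some polynomial problem.*

*Proof.* Suppose that $\nu(d)\ge p$, and that $\Phi$ has order at least $p$ on all the systems $G(x)=x+\sum_{2\le k<p}C_k(x,\dots,x)$ in $\mathbb R^d$. By Lemma 1, $\sum_{|t|=n}\gamma_tF_t$ vanishes for all data on $\mathbb R^d$ whenever $n<p$. There is no identity of these degrees, so $\gamma_t=0$ for $|t|<p$. Lemma 1 now gives order at least $p$ on every problem.

Next, apply Lemma 2 to an identity $(f_t)$ of degree $n=\nu(d)$. The resulting method has order at least $P$ in $\mathbb R^d$. Consider the space whose basis consists of the trees with at most $n$ leaves. Put $e=\bullet$, and let $C_k(t_1,\dots,t_k)$ be $[t_1,\dots,t_k]$ if this tree is in the basis, and $0$ otherwise. Then $\sum_t f_tF_t\ne0$, so the order on the corresponding polynomial problem is exactly $n$.

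Taking $P=p$ shows that a dimension with $\nu(d)<p$ is not conclusive for order $p$. $\square$

**2.2. Dimensions that do not suffice.** Short identities come from Capelli's classical device of alternating over $d+1$ vectors.

**Proposition 2.** *If $c_k\ge d+1$, then $\nu(d)\le(d+1)k+1$. Consequently, $\nu(d)\le(1+o(1))\,d\log_\alpha d$.*

*Proof.* Choose distinct trees $t_1,\dots,t_{d+1}\in\mathcal T_k$, and put $u_i=F_{t_i}$. The vector

$$\sum_{\pi\in S_{d+1}}\operatorname{sgn}(\pi)\,L_{u_{\pi(d+1)}}\cdots L_{u_{\pi(1)}}e$$

is multilinear and alternating in $u_1,\dots,u_{d+1}$, so it vanishes in dimension $d$.

Each summand comes from a tree with $(d+1)k+1$ leaves. At each vertex of its main branch, the two subtrees have $k$ and $1+jk$ leaves for some $j\ge0$. These numbers differ because $k\ge2$. The tree therefore determines $\pi$, and the family of coefficients is nonzero. The asymptotic bound follows from (3). $\square$

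**2.3. Dimensions that suffice.** Fix an integer $\Lambda\ge2$. A tree is *small* if it has at most $\Lambda$ leaves. A *letter* is a nonempty finite multiset $b$ of small trees, and its *weight* $|b|$ is their total number of leaves. A *word* is a finite sequence of letters, and its weight is the sum of their weights.

Let $S$ be the number of small trees, and let $W$ be the number of nonempty words of weight at most $\Lambda$. A word of weight $\ell$ can be encoded by a tree with $\ell+1$ leaves, one of them distinguished: the letters hang from the successive ancestors of that leaf. Thus (3) gives

$$S+W\le\alpha^{\Lambda+o(\Lambda)}. \tag{4}$$

**Theorem 1.** *Let $n>\Lambda\ge2$. There is no identity of degree $n$ in any dimension*

$$d\ \ge\ \frac{2n}{\Lambda}+\frac{n}{\Lambda^2}+(\Lambda^3+1)(\Lambda^4W+\Lambda)+S. \tag{5}$$

The proof uses two familiar devices: a table of all pieces of logarithmic size, and the use of a weighted automaton to isolate terms of a noncommutative polynomial (see, for example, [3]). The additional idea is to let many paths of a tree run through the same cyclic set of coordinates, so that a path costs only about one coordinate. An extremal choice of the path lengths removes all interference between them.

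*Proof.* Let $(f_t)_{t\in\mathcal T_n}$ be nonzero. We construct complex data, of dimension at most the right side of (5), for which $\sum_t f_tF_t\ne0$.

*Step 1: polynomials that separate short words.* Put $q=\exp(2\pi\mathrm i/\Lambda)$. For each nonempty word $w$ of weight at most $\Lambda$, choose $\sigma_w\in\mathbb C\setminus\{0\}$ so that the orbits $\{q^j\sigma_w:0\le j<\Lambda\}$ are disjoint. The *offset* of a letter in a word is the total weight of the letters before it.

For each letter $b$, interpolation gives a polynomial $a_b$ of degree less than $\Lambda W$ such that, for all these $w$ and for $0\le j<\Lambda$,

$$a_b(q^j\sigma_w)=\begin{cases}1&\text{if $b$ occurs in $w$ with offset $j$,}\\0&\text{otherwise.}\end{cases}$$

For a word $w=b_1\cdots b_r$ of any weight, define

$$\varphi_w(s)=\prod_{j=1}^r a_{b_j}\big(q^{|b_1|+\dots+|b_{j-1}|}s\big),$$

with $\varphi_w=1$ for the empty word. Then

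$$\deg\varphi_w\le\Lambda W|w|. \tag{6}$$

If $1\le|w|=|w'|\le\Lambda$, then $\varphi_{w'}(\sigma_w)$ is $1$ for $w'=w$ and $0$ otherwise. Hence, for each $\ell\le\Lambda$, the polynomials $\varphi_w$ with $|w|=\ell$ are linearly independent.

*Step 2: markings and patterns.* Fix a representative of each tree $t\in\mathcal T_n$. Call a vertex *big* if its subtree is not small. The root is big. For a big vertex $v$, let $b(v)$ be the multiset of small subtrees rooted at its children. If $v$ has exactly one big child, then $b(v)$ is a letter.

A *marking* of $t$ is a sequence $v_1,\dots,v_m$ of distinct big vertices that includes every big vertex whose number of big children is not one. The consecutive unmarked ancestors immediately above $v_i$ form its *segment*, which may be empty. Their letters, read upwards, spell a word $w_i$. The segments partition the unmarked big vertices.

The *pattern* $\Pi$ of the marking consists of

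- the rooted tree on $\{1,\dots,m\}$ in which $j$ is a child of $i$ when $v_i$ is the nearest marked proper ancestor of $v_j$;
- the multisets $\beta_i=b(v_i)$;
- the weights $\ell_i=|w_i|$.

The pattern and the words together determine $t$ up to isomorphism. Define

$$\Psi_\Pi(s_1,\dots,s_m)=\sum_{t\in\mathcal T_n}f_t\sum_{\substack{\text{markings of }t\\ \text{with pattern }\Pi}}\ \prod_{i=1}^m\varphi_{w_i}(s_i). \tag{7}$$

We claim that $\Psi_\Pi\not\equiv0$ for some pattern with $m\le2n/\Lambda$.

To see this, take $t$ with $f_t\ne0$. Mark the big vertices that have no big child, and let $r$ be their number. Mark also the big vertices with at least two big children, of which there are at most $r-1$. Then scan the remaining paths upwards, and mark a vertex whenever its letter would raise the weight of the current segment above $\Lambda$. Let $r'$ be the number of these last marks.

Each of the first $r$ vertices has more than $\Lambda$ leaves below it. Each of the last $r'$ vertices accounts for more than $\Lambda$ leaves, namely those in its own letter and in the segment just below it. All these sets of leaves are disjoint. Therefore $r+r'\le n/\Lambda$, and $m\le2r+r'\le2n/\Lambda$.

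In this marking every $\ell_i$ is at most $\Lambda$. By Step 1, the products $\prod_i\varphi_{w_i}(s_i)$ with $|w_i|=\ell_i$ are linearly independent. The coefficient in (7) of the product that belongs to our marking is a positive integer multiple of $f_t$. This proves the claim.

Keep this value of $m$. Among the finitely many patterns on $\{1,\dots,m\}$ with $\Psi_\Pi\not\equiv0$, fix one for which

$$\sum_{i=1}^m\ell_i^2\quad\text{is maximal.} \tag{8}$$

From now on, $\Pi$, $\beta_i$ and $\ell_i$ refer to this pattern. Its weights may exceed $\Lambda$. Let $m_\ell$ be the number of indices $i$ with $\ell_i=\ell$.

*Step 3: evaluation points.* For each $\ell\le\Lambda^3$ with $m_\ell>0$, choose a set $P_\ell\subset\mathbb C\setminus\{0\}$, invariant under multiplication by $q$, with

$$m_\ell+\Lambda^4W\le|P_\ell|<m_\ell+\Lambda^4W+\Lambda.$$

We assign values to $s_1,\dots,s_m$ one at a time. We require that $\Psi_\Pi$ stay nonzero as a polynomial in the remaining variables, and that indices of equal weight receive distinct values.

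If $\ell_i\le\Lambda^3$, then by (6) the first requirement excludes at most $\Lambda^4W$ values. The second excludes at most $m_{\ell_i}-1$. So we can take $s_i\in P_{\ell_i}$. If $\ell_i>\Lambda^3$, we take any nonzero value that meets both requirements.

For $\ell>\Lambda^3$, let $P_\ell$ be the union of the $q$-orbits of the $s_i$ with $\ell_i=\ell$. Put $P_\ell=\emptyset$ whenever $m_\ell=0$. At most $n/\Lambda^3$ indices have $\ell_i>\Lambda^3$, so

$$\Psi_\Pi(s_1,\dots,s_m)\ne0,\qquad \sum_\ell|P_\ell|\le m+(\Lambda^3+1)(\Lambda^4W+\Lambda)+\frac n{\Lambda^2}. \tag{9}$$

Call a pair $(\ell,s)$ with $s\in P_\ell$ a *state*, and put

$$\mathrm{in}_i=(\ell_i,s_i),\qquad \mathrm{out}_i=(\ell_i,q^{\ell_i}s_i).$$

The states $\mathrm{out}_1,\dots,\mathrm{out}_m$ are pairwise distinct.

*Step 4: the data.* Let $V$ be the complex space whose basis consists of the small trees and the states. By (9), its dimension is at most the right side of (5). Put $e=\bullet$.

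A symmetric multilinear map can be prescribed freely on multisets of basis vectors. With parameters $\tau_\ell$ and $z_i$, we let the value of $C_k$ on a multiset of size $k$ be the sum of the contributions of all the following rules that apply. The value is zero if none applies.

- (a) Small trees $t_1,\dots,t_k$ give $[t_1,\dots,t_k]$, provided that this tree is small.
- (b) A letter $b$ together with one state $(\ell,s)$ gives $\tau_\ell^{|b|}a_b(s)$ times the state $(\ell,q^{|b|}s)$.
- (c$_i$) The multiset $\beta_i$ together with the states $\mathrm{out}_j$, where $j$ runs over the children of $i$ in $\Pi$, gives $z_i\,\mathrm{in}_i$.

If $i$ has no child, then $\beta_i$ has more than $\Lambda$ leaves in total. Hence only rule (a) acts inside a small tree, and such a tree evaluates to its own basis vector. The subtree of a big vertex evaluates to a combination of states. By multilinearity, $F_t$ is a sum over the consistent ways of assigning a state and a rule (b) or (c$_i$) to each big vertex of $t$.

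*Step 5: a nonzero coefficient.* Let $\rho$ be the root of $\Pi$. In the $\mathrm{out}_\rho$-coordinate of $\sum_tf_tF_t$, let $K$ be the coefficient of

$$z_1\cdots z_m\prod_\ell\tau_\ell^{\ell m_\ell}.$$

An assignment that contributes to $K$ uses each rule (c$_i$) at exactly one vertex $v_i$. It uses (b) at all other big vertices, and each of those has exactly one big child. So $v_1,\dots,v_m$ is a marking, and it determines the assignment. Denote its pattern by $\Pi'$, its words by $w_i'$, and their weights by $\ell_i'$.

The vertex $v_i$ carries the state $\mathrm{in}_i$. Its segment contributes the factor $\tau_{\ell_i}^{\ell_i'}\varphi_{w_i'}(s_i)$ and ends in the state

$$\mathrm{out}_i'=(\ell_i,q^{\ell_i'}s_i).$$

A marking therefore enters $K$, with the term $f_t\prod_i\varphi_{w_i'}(s_i)$, exactly when the following conditions hold.

1. For every $i$, $b(v_i)=\beta_i$.
2. For every $i$, the multiset of the $\mathrm{out}'_j$ over the children $j$ of $i$ in $\Pi'$ equals the set of the $\mathrm{out}_j$ over the children $j$ of $i$ in $\Pi$.
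3. The root $\rho'$ of $\Pi'$ satisfies $\mathrm{out}'_{\rho'}=\mathrm{out}_\rho$.
4. For every $\ell$, $\sum_{i:\,\ell_i=\ell}\ell_i'=\ell m_\ell$.

These conditions depend only on $\Pi'$. Hence $K=\sum_{\Pi'}\Psi_{\Pi'}(s_1,\dots,s_m)$, where the sum runs over the patterns that satisfy them. The pattern $\Pi$ is one of these.

Condition 4 gives $\sum_i\ell_i(\ell_i'-\ell_i)=0$, and so

$$\sum_i(\ell_i')^2=\sum_i\ell_i^2+\sum_i(\ell_i'-\ell_i)^2.$$

By (8), $\Psi_{\Pi'}\equiv0$ unless $\ell_i'=\ell_i$ for all $i$. In that case $\mathrm{out}'_j=\mathrm{out}_j$ for all $j$. These states are distinct, so conditions 1 and 2 force $\Pi'=\Pi$.

Thus $K=\Psi_\Pi(s_1,\dots,s_m)\ne0$. It follows that $\sum_tf_tF_t\ne0$ for some values of the parameters. $\square$

We can now answer the question of the introduction.

**Theorem 2.** *For problems satisfying $(H_1)$ and methods satisfying $(H_2)$, as $p\to\infty$,*

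$$(1-o(1))\frac p{\log_\alpha p}\le\mathcal D(p)\le(2+o(1))\frac p{\log_\alpha p}.$$

*Equivalently, as $d\to\infty$,*

$$\left(\tfrac12-o(1)\right)d\log_\alpha d\le\nu(d)\le(1+o(1))\,d\log_\alpha d.$$

*Proof.* Fix $\varepsilon\in(0,1)$. By Proposition 2 and the monotonicity of $\nu$, we have $\nu(d)<p$ whenever $d\le(1-\varepsilon)p/\log_\alpha p$ and $p$ is large.

For the other bound, put $n=p-1$ and $\Lambda=\lfloor(1-\varepsilon)\log_\alpha n\rfloor$. By (4), the last two terms of (5) are at most $n^{1-\varepsilon+o(1)}$. The right side of (5) is therefore

$$\Big(\frac2{1-\varepsilon}+o(1)\Big)\frac p{\log_\alpha p},$$

and Theorem 1 gives $\nu(d)\ge p$ for every $d$ at least this large.

Now apply Proposition 1 and let $\varepsilon\to0$. The bounds on $\nu$ follow because $\nu(d)\ge p$ if and only if $d\ge\mathcal D(p)$. $\square$

**Corollary 1.** *Let $\mathcal D_{\rm RK}(p)$ be the least $d$ such that every Runge–Kutta method of order $p$ on all autonomous polynomial systems in $\mathbb R^d$ has order $p$ in every finite dimension. Then $\mathcal D_{\rm RK}(p)$ satisfies the bounds of Theorem 2 with $\alpha$ replaced by Otter's constant $2.9557\ldots$*

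*Proof.* The local error is a series in the $F_t$, where $t$ now ranges over all rooted trees, a unary map $C_1$ is allowed, and the degree of $t$ is its number of vertices. Any finitely many coefficients of this series can be prescribed by a suitable Runge–Kutta method [6, Theorem 317A]. So $\mathcal D_{\rm RK}(p)$ is the least dimension with no identity of degree at most $p$. The number of these trees grows at the exponential rate $2.9557\ldots$ [11].

In Section 2.3, count vertices in place of leaves. Allow a letter to be the empty multiset, and let its weight be one plus its total number of vertices, so that it includes the vertex from which it hangs. Weights are still positive and additive along a segment. With the same convention for the $\beta_i$, the bound (4) and the five steps of Theorem 1 hold without further change.

The identity in Proposition 2 now has degree $(d+1)(k+1)+1$. The subtrees along its main branch have $k$ and $1+j(k+1)$ vertices, and these numbers again differ. The proof of Theorem 2 then applies. $\square$

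**Corollary 2.** *The least degree of a nonzero real polynomial in two noncommuting variables that vanishes on all pairs of real $d\times d$ matrices is $\Theta(d\log d)$.*

*Proof.* Let $h(X,Y)$ be such a polynomial, of degree $r$. By scaling $X$ and $Y$ separately, we may assume that it is homogeneous in each variable. Substitute $X=C_2(e,\cdot)$ and $Y=C_3(e,e,\cdot)$, and apply the result to $e$. Distinct monomials give distinct trees. We obtain an identity of degree at most $2r+1$, so $r\ge(\nu(d)-1)/2$.

The upper bound is a standard substitution. By [1], the polynomial $\sum_\pi\operatorname{sgn}(\pi)Z_{\pi(1)}\cdots Z_{\pi(2d)}$ vanishes on $d\times d$ matrices. Replace the $Z_i$ by distinct monomials in $X,Y$ of length $\lceil\log_2 2d\rceil$. The result is nonzero and has degree $2d\lceil\log_2 2d\rceil$. $\square$

## 3. EXAMPLES

All computations in this section are exact.

**Example 1 (the line and the plane).** We show that $\nu(1)=4$ and $\nu(2)=6$. By Proposition 1, this means that

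$$\mathcal D(p)=1\ \ (p\le4),\qquad \mathcal D(5)=\mathcal D(6)=2,\qquad \mathcal D(7)\ge3.$$

On the line, the two trees with three leaves give $C_2^2e^3$ and $C_3e^3$, which are independent. On the other hand, $(ee)(ee)-e(e(ee))=0$. Hence $\nu(1)=4$.

In the plane, $e$ and $u=ee$ form a basis for a dense set of data. Write

$$A=eu=ae+bu,\qquad U=uu.$$

The scalars $a,b$ and the vector $U$ are arbitrary. The operator $L_e$ is not a multiple of $I$, does not depend on $U$, and satisfies $L_e^2=bL_e+aI$. Also,

$$eA=au+bA,\qquad uA=aA+bU,\qquad AA=a^2u+2abA+b^2U.$$

Substitution gives

$$e(eU)-e(uA)-u(eA)+AA=(L_e^2-bL_e-aI)U=0.$$

By continuity, this relation among four distinct trees with six leaves holds for all planar data. Hence $\nu(2)\le6$.

It remains to exclude degree five. Since the $C_k$ can be scaled separately, it suffices to compare trees whose vertices have the same multiset of arities. Let $E_j$ be the value of $C_3$ with $j$ arguments equal to $u$ and the others equal to $e$. These vectors are arbitrary. The twelve trees fall into five classes.

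| Arities | Values of the trees |
|---|---|
| $2,2,2,2$ | $L_e^2A,\quad L_eU,\quad aA+bU$ |
| $3,2,2$ | $L_e^2E_0,\quad L_uE_0,\quad L_eE_1,\quad aE_0+bE_1,\quad E_2$ |
| $4,2$ | $L_eC_4(e,e,e,e),\quad C_4(e,e,e,u)$ |
| $3,3$ | $C_3(e,e,E_0)$ |
| $5$ | $C_5(e,e,e,e,e)$ |

Consider a vanishing combination within one row. In the first row, varying $U$ eliminates the last two coefficients, and then the first must vanish. In the second row, varying $E_2$ and $E_1$ eliminates the last three coefficients. The other two vanish because $L_u$ depends on $U$ and $L_e^2$ does not. In the third row the two values of $C_4$ can be chosen independently. The last two rows contain one nonzero function each. Hence $\nu(2)=6$.

**Example 2 (the method (2)).** Normalize so that $x^*=0$ and $G'(0)=I$, and write $O_j$ for $O(\|e\|^j)$. Since $y^{(1)}=ee+O_3$, we have

$$X:=G'(e)-I=2L_e+O_2,\qquad Y:=G'(y^{(1)})-I=2L_{ee}+O_3.$$

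Taylor's formula gives $Te-2G(e)=2e(ee)+C_3(e,e,e)+O_4$. Thus

$$y^{(2)}=w+O_4,\qquad w=e(ee)+\tfrac12C_3(e,e,e).$$

Next, $T-LG'(e)=X^2-2Y-3YX$, and therefore

$$M-I=L^{-1}\big(T-LG'(e)\big)G'(e)^{-1}=2Q+O_3,\qquad Q=L_e^2-L_{ee}.$$

Each later substep maps a vector $y=O_3$ to $-2Qy+O(\|e\|^3\|y\|)$. On the line $Q=0$, and the order $3(k-1)$ follows. In general,

$$y^{(k)}=(-2Q)^{k-2}w+O_{2k}.$$

Take $G(\xi,\eta)=(\xi+\xi\eta,\ \eta+\xi^2)$ and $e=h(1,2)^T$. Then

$$w=h^3\begin{pmatrix}5/2\\2\end{pmatrix},\qquad Q=h^2\begin{pmatrix}1&-1/2\\-1&1/2\end{pmatrix},$$

and hence

$$y^{(k)}=(-3)^{k-2}h^{2k-1}\begin{pmatrix}1\\-1\end{pmatrix}+O(h^{2k}).$$

So the order that (2) guarantees for systems is exactly $2k-1$.

**Example 3 (the tests in [2]).** In Examples 1, 2, 3 and 5 of [2], the operator maps the line of constant vectors into itself, and the starting point lies on that line. In Example 4, three of the four equations are affine. The first iteration of (2) solves them exactly, and all later substeps remain on their common line of solutions. In each case the method acts as a scalar method after at most one iteration, although the systems have up to 200 unknowns.

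## 4. CONCLUSIONS

For smooth equations with a simple root, and for the methods described by $(H_2)$, the dimension needed to certify order $p$ is $\Theta(p/\log p)$. Below this range, a method can have arbitrarily high order on every problem of the given dimension and still fall short of order $p$ in general. Above it, order $p$ on polynomial systems implies order $p$ in every Banach space. The line is conclusive exactly for $p\le4$, and the plane exactly for $p\le6$.

The two asymptotic bounds differ by a factor of two. We have not determined whether $\mathcal D(p)\log_\alpha p/p$ has a limit.
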